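# Heavy Tails, Cross–Entropy and the Dimension of the Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurate the cross–entropy method for $\mathbb P(Y_1+\cdots+Y_N>x)$ can be made by a good choice of the exponential family from which the summands are drawn i.i.d. The family is not allowed to depend on $x$, and $N$ is light–tailed with $\mathbb P(N\ge2)>0$. The hazard function $\Lambda$ of the $Y_i$ is continuous, strictly increasing and subject to a growth condition that holds for regularly varying, lognormal and heavy Weibull tails. For nondecreasing $R\ge1$, we show that some family with at most $k$ parameters gives a relative second moment $O(R(\Lambda(x)))$ if and only if $\int_1^\infty u^{-(k-1)/2}R(u)^{-1}\,du<\infty$. The family can then be chosen so that cross–entropy minimization attains this rate. Thus four parameters are necessary and sufficient for bounded relative error. Our four–parameter family uses a space–filling curve, and we prove that oscillating sufficient statistics are unavoidable. The M/G/1 queue is covered through the Pollaczek–Khintchine formula.

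**Key Words** BOUNDED RELATIVE ERROR, CONVEX BODY, CROSS–ENTROPY, EXPONENTIAL FAMILY, HAZARD RATE TWISTING, IMPORTANCE SAMPLING, INTEGRAL TEST, M/G/1 QUEUE, SPACE–FILLING CURVE

## 1 Introduction

Our subject is the choice of parametric family in importance sampling (IS) for $\mathbb P(Y_1+\cdots+Y_N>x)$, where the $Y_i$ are i.i.d. with a heavy–tailed distribution $F$ and hazard function $\Lambda=-\log\overline F$.

The cross–entropy (CE) method selects one member of a family supplied by the user. Exponential families are the usual choice, because the selection is then a concave problem solved by matching moments. The family is normally fixed, and only the parameter changes as the level is raised. Asmussen, Kroese & Rubinstein [3] studied the method for the hazard rate twisting of [12], and found numerically that the CE parameter nearly minimizes the variance within the family. Analytical evidence of the same kind is in [6]. Yet for $N=n$, every member of that family has a relative second moment of order at least $\Lambda(x)^n$. The two alternatives examined in [3], twisting the Pareto scale and fitting the mean, do worse. This suggests a further question: how good is the best *family* with a given number of parameters?

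Bounded relative error is known to be attainable by other means, such as conditional Monte Carlo [2] and state–dependent mixtures [10]. The closest result for CE is that of Blanchet & Shi [4], who tune the weights of state–dependent mixtures whose components are built from the level $x$. In [5] the parametric restriction is dropped, and the product of the conditional marginals is shown to be logarithmically efficient for Pareto and Weibull summands. At the other extreme, [1] obtains logarithmic efficiency from one IS distribution used for all $x$. None of these works determines what a fixed finite–dimensional exponential family can achieve. Rauh [13] studies a dimension question for exponential families, but it concerns the approximation of all distributions on a finite set in Kullback–Leibler distance.

Under conditions (2) and (3) below, the answer is an integral test. For a nondecreasing function $R\ge1$, a relative second moment $O(R(\Lambda(x)))$ is attainable with $k$ parameters exactly when

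$$\int_1^\infty\frac{du}{u^{(k-1)/2}R(u)}<\infty. \tag{1}$$

When (1) holds, the CE parameter of a suitable family attains the rate. Table 1 lists some consequences. They do not depend on the number of summands, provided that it can be two or more.

| $k$ | Order of the relative second moment | Attainable |
|---|---|---|
| 1 | $\Lambda\,(\log\Lambda)^p$ | if and only if $p>1$ |
| 2 | $\Lambda^{1/2}(\log\Lambda)^p$ | if and only if $p>1$ |
| 3 | $(\log\Lambda)^p$ | if and only if $p>1$ |
| 4 | $1$ | yes |

Table 1: Rates for exponential families that do not depend on $x$.

The exponent in (1) has a geometric origin. On the scale $u=\Lambda(y)$, the IS density needs one peak near $0$ for the ordinary summands and a narrow one near $L=\Lambda(x)$ for the big summand. The second moment also keeps the log density on $[0,2L]$ within a range of order $L$. The peaks then correspond to caps of relative depth $1/L$ of a convex set of parameters. There is room for about $L^{(k-1)/2}$ disjoint caps, whereas there are $L$ peak positions between $L$ and $2L$.

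It is essential that the family is fixed, since $F$ and any one equivalent distribution lie in a common one–parameter exponential family. Our results concern variance only. We do not study the cost of sampling or normalizing, nor the convergence of the adaptive CE algorithm.

Section 2 contains the set–up and a convolution bound. Section 3 states the integral test and proves necessity, and Section 4 constructs the families. In Section 5 we show that statistics with boundedly many changes of convexity, on the scale $u$, cannot improve on the order $\Lambda^{1/2}$, however many of them are used.

## 2 Preliminaries

For background we refer to [3]. The letters $c,C$ denote positive constants that do not depend on $x$ and may change from line to line.

### 2.1 Rare events simulation

Let $N$ be a nonnegative integer random variable, independent of the $Y_i$, with

$$\mathbb P(N\ge2)>0,\qquad \mathbb E\zeta^N<\infty\ \text{ for some }\zeta>1. \tag{2}$$

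This includes a constant $n\ge2$ and a geometric $N$. We fix $\zeta_0\in(1,\zeta)$. Put $A(x)=\{Y_1+\cdots+Y_N>x\}$, $z(x)=\mathbb P(A(x))$ and $\mathbb P^{(x)}=\mathbb P(\cdot\mid A(x))$.

When the $Y_i$ are drawn from $G$ and the law of $N$ is unchanged, the IS estimator is

$$Z=I(A(x))\prod_{i=1}^N\frac{dF}{dG}(Y_i).$$

Its *relative second moment* is $\mathbb E_GZ^2/z(x)^2$. Bounded relative error means that this stays bounded as $x\to\infty$.

### 2.2 Heavy tails

We assume that $\Lambda$ is a continuous increasing bijection of $[0,\infty)$, and that for some $\beta<1$ and $C_0<\infty$,

$$\Lambda(sx)\ge s^\beta\Lambda(x)-C_0,\qquad x>0,\ 0<s\le1. \tag{3}$$

These assumptions and (2) are in force throughout. We may take $\beta\ge1/2$, so that $\eta=1/\beta-1$ lies in $(0,1]$.

Condition (3) holds if $\Lambda(y)/y^\beta$ is eventually nonincreasing, and it is preserved when a bounded function is added to $\Lambda$. It therefore covers regularly varying tails of negative index (by Karamata's representation), lognormal tails and Weibull tails with shape below one. It also covers their integrated tails when the mean is finite.

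We write $L=\Lambda(x)$ and work with the standard exponential variables $U_i=\Lambda(Y_i)$. For a measure $H$ on $(0,\infty)$, let

$$\Sigma_x(H)=\sum_{n\ge1}\mathbb P(N=n)\,H^{\otimes n}\Big\{\sum_{i=1}^n\Lambda^{-1}(u_i)>x\Big\}.$$

If the $U_i$ are sampled from a density $g>0$, then

$$\mathbb E_GZ^2=\Sigma_x(H),\qquad H(du)=\frac{e^{-2u}}{g(u)}\,du. \tag{4}$$

Call $R:[1,\infty)\to[1,\infty)$ *regular* if $R(u)$ is nondecreasing and $R(u)/u^2$ is nonincreasing. Define

$$d_L(u)=\frac{u\,|u-L|}{\max(u,L)},$$

which measures the distance from $u$ to the set $\{0,L\}$. Note that $d_L(u)\le u\le L+d_L(u)$. All our upper bounds rest on the following form of the usual truncated exponential Chebyshev estimate.

**Lemma 2.1** *Let $R$ be regular, $\lambda\in\{1,2\}$, $u_0\ge1$ and $D<\infty$. There are $C$ and $x_0$ with the following property. If $x\ge x_0$, $H$ has total mass at most $\zeta_0$, and*

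$$H(du)\le D\,R(u)\,e^{-\lambda u+\eta d_L(u)/2}\,du\quad\text{on }(u_0,\infty),$$

*then $\Sigma_x(H)\le CR(L)e^{-\lambda L}$.*

*Proof.* Put $s(u)=\min(1,\Lambda^{-1}(u)/x)$, so that $\sum_i s(u_i)\ge1$ on the event defining $\Sigma_x$. We first show that

$$Ls(u)\le u-\eta d_L(u)+2C_0. \tag{5}$$

For $u\ge L$ the left side equals $u-d_L(u)$. For $t=u/L<1$, condition (3) gives $s(u)\le\min(1,t+C_0/L)^{1+\eta}\le t^{1+\eta}+2C_0/L$. Then (5) follows from $t^\eta\le1-\eta(1-t)$.

Consequently,

$$e^{\lambda Ls(u)}H(du)\le CR(u)e^{-\eta d_L(u)/2}\,du\quad\text{on }(u_0,\infty). \tag{6}$$

Call $u$ small if $u\le3L/4$ and big otherwise. Let $a_1$ and $a_2$ be the integrals of $e^{\lambda Ls}$ with respect to $H$ over the small and the big values.

For small $u$ we have $d_L(u)\ge u/4$. By (6), the contribution to $a_1$ from $u>u_1$ is therefore uniformly small when $u_1$ is large. On $(0,u_1]$ we have $Ls(u)\le\Lambda^{-1}(u_1)\Lambda(x)/x\to0$, since (3) with $s=1/x$ gives $\Lambda(x)=O(x^\beta)$. So for any fixed $\zeta_1\in(\zeta_0,\zeta)$, we have $a_1\le\zeta_1$ for large $x$.

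For big $u$ we have $d_L(u)\ge\frac34|u-L|$ and $R(u)\le R(L)(1+|u-L|)^2$. Hence $a_2\le CR(L)$. Also

$$\lambda u-\tfrac12\eta d_L(u)\ \ge\ \lambda\big(u-\tfrac12|u-L|\big)\ \ge\ \lambda\big(\tfrac58L+\tfrac12(u-\tfrac34L)\big),$$

so the big values have $H$–mass at most $CL^2e^{-5\lambda L/8}$.

When at most one $u_i$ is big, bound the indicator of the event by $\exp\{\lambda L(\sum_i s(u_i)-1)\}$. Otherwise bound it by one. The $H^{\otimes n}$–measure of the event is then at most

$$e^{-\lambda L}\big(a_1^n+na_2a_1^{n-1}\big)+Cn^2\zeta_0^nL^4e^{-5\lambda L/4}\ \le\ Cn^2\zeta_1^nR(L)e^{-\lambda L}.$$

Now sum over $n$ and use (2). □

Taking $H(du)=e^{-u}du$, $\lambda=1$ and $R=1$ gives the upper bound in

$$\mathbb P(N\ge1)\,e^{-L}\le z(x)\le Ce^{-L}. \tag{7}$$

### 2.3 Exponential families and the cross–entropy method

A *$k$–parameter family* is a set of probability densities for $U=\Lambda(Y)$ of the form

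$$g_\theta(u)=h(u)\,e^{\theta\cdot T(u)-\kappa(\theta)},\qquad\theta\in\Theta\subseteq\mathbb R^k.$$

Here $h>0$ and $T:(0,\infty)\to\mathbb R^k$ are arbitrary Borel functions that do not depend on $x$. This is the same as an exponential family of distributions of $Y$ equivalent to $F$. Equivalence is no restriction: unbiasedness requires $F\ll G$, and mass singular to $F$ only increases the variance.

We write $V(x,\theta)$ for the relative second moment under $g_\theta$, and $V_*(x)=\inf_{\theta\in\Theta}V(x,\theta)$.

Suppose that $h(u)=e^{-u}$, so that $\theta=0$ gives $F$. Hazard rate twisting is the case $T(u)=u$. For a distribution $Q$ of $(N,U_1,\dots,U_N)$, let $\theta_Q$ maximize the expected log likelihood ratio

$$\theta\cdot J-\bar n\,\kappa(\theta),\qquad J=\mathbb E_Q\sum_{i=1}^NT(U_i),\quad\bar n=\mathbb E_QN. \tag{8}$$

The *CE parameter* $\theta^*(x)$ is $\theta_Q$ for $Q=\mathbb P^{(x)}$. An interior maximizer solves the moment equation $\mathbb E_\theta T(U)=J/\bar n$.

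## 3 Exponential families — an integral test

**Theorem 3.1** *Assume the conditions of Sections 2.1 and 2.2. Let $k\ge1$ and let $R:[1,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.*

*(a) The integral in (1) is finite.*

*(b) Some family with at most $k$ parameters has $V_*(x)=O(R(\Lambda(x)))$.*

*(c) Some family with at most $k$ parameters contains $F$ and has $V(x,\theta^*(x))=O(R(\Lambda(x)))$. In this family $\Theta$ is the whole natural parameter set, and $\theta^*(x)$ is the unique solution of the moment equation.*

*In particular, bounded relative error is attainable if and only if $k\ge4$.*

Clearly (c) implies (b), and Section 4 shows that (a) implies (c). Since the integrand in (1) is nonincreasing, the implication from (b) to (a) is contained in the next result.

**Proposition 3.1** *Let $x_m=\Lambda^{-1}(m)$. Every $k$–parameter family satisfies*

$$\sum_{m=1}^\infty\frac1{m^{(k-1)/2}\,V_*(x_m)}\le C,$$

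*where $C$ depends only on $k$, $F$ and the law of $N$.*

The proof needs a measure on a convex set that gives enough mass to every cap. We obtain it by nearest point projection, a device from Dudley's work on approximating convex bodies [9].

**Lemma 3.1** *On every nonempty compact convex set $K\subset\mathbb R^k$ there is a probability measure $\nu$ such that*

$$\int_Ke^\chi\,d\nu\ \ge\ c_k\,r^{-(k-1)/2}\max_Ke^\chi$$

*whenever $\chi$ is affine, $r\ge1$ and $\max_K\chi-\min_K\chi\le r$. Here $c_k>0$ depends only on $k$.*

*Proof.* The claim is trivial for a single point and stronger in lower dimension, so we may assume that $K$ has interior points. By John's theorem [11], after an affine map we have $\mathbb B\subseteq K\subseteq k\mathbb B$, where $\mathbb B$ is the closed unit ball. Let $\nu$ be the image of the uniform distribution on $(k+3)\mathbb B$ under the nearest point map onto $K$.

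Write $\chi(\theta)=\chi(0)+\gamma\,\omega\cdot\theta$ with $|\omega|=1$ and $\gamma\ge0$. Since $\mathbb B\subseteq K$, we have $\gamma\le r/2$. Let $p$ maximize $\omega\cdot\theta$ on $K$, and consider the cylinder of points

$$y=p+t\omega+w,\qquad1\le t\le2,\quad w\perp\omega,\quad|w|\le r^{-1/2}.$$

It lies in $(k+3)\mathbb B$, and its volume is a constant times $r^{-(k-1)/2}$.

The point $p'$ of $K$ nearest to $y$ satisfies $(y-p')\cdot(p-p')\le0$. Hence

$$t\,\omega\cdot(p-p')\le|w|\,|p-p'|-|p-p'|^2\le\frac1{4r}.$$

Thus $\chi(p')\ge\chi(p)-1/8$ for every $y$ in the cylinder, and the claim follows. □

*Proof of Proposition 3.1.* Let $H_\theta$ be the measure in (4) for $g=g_\theta$, and let $a(\theta)$ be its total mass. By Cauchy–Schwarz, $a(\theta)\ge1$. Fix $n\ge2$ with $\mathbb P(N=n)>0$. Keeping only the event $\{N=n,\ L<U_1<L+1\}$ and using (7), we get

$$V(x,\theta)\ge c\,e^{2L}H_\theta(L,L+1)\,a(\theta)^{n-1}.$$

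So only $\Theta_0=\{\theta:a(\theta)<\infty\}$ matters, and we may assume that it is nonempty.

For $\theta\in\Theta_0$, both $g_\theta$ and $1/g_\theta$ are integrable on bounded intervals. Hence

$$\psi_t(\theta)=\int_t^{t+1}\log g_\theta(u)\,du$$

is finite for $t\ge0$. Jensen's inequality gives $e^{\psi_t}\le\int_t^{t+1}g_\theta$ and $H_\theta(t,t+1)\ge e^{-2t-1-\psi_t}$. Therefore

$$\sum_{m\ge0}e^{\psi_m(\theta)}\le1,\qquad-2t-1-\log a(\theta)\le\psi_t(\theta)\le0, \tag{9}$$

$$V(x,\theta)\ \ge\ c\,a(\theta)^{n-1}e^{-\psi_L(\theta)}\ \ge\ c\,a(\theta)\,e^{-\psi_L(\theta)}. \tag{10}$$

It now suffices to show that for any $\theta_1,\dots,\theta_{m_0}\in\Theta_0$,

$$\sum_{m=1}^{m_0}m^{-(k-1)/2}\,\frac{e^{\psi_m(\theta_m)}}{a(\theta_m)}\le C_k. \tag{11}$$

For integers $i,j\ge0$, let $I_{ij}$ be the set of $m\le m_0$ with

$$j\le\log a(\theta_m)<j+1,\qquad i\le-\psi_0(\theta_m)<i+1.$$

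By (9), it is empty unless $i\le j+1$. Fix a nonempty $I_{ij}$, let $K$ be the convex hull of $\{\theta_l:l\in I_{ij}\}$, and put

$$\chi_m=\psi_m-\psi_0-i-1.$$

The term $\kappa(\theta)$ cancels, so $\chi_m$ extends to an affine function on the affine hull of $\Theta_0$.

At each $\theta_l$ with $l\in I_{ij}$ we have $\psi_m-1\le\chi_m\le\psi_m$. By (9) and convexity, the inequalities

$$\sum_{m\ge1}e^{\chi_m}\le1,\qquad-(2m+j+3)\le\chi_m\le0$$

hold on all of $K$. Apply Lemma 3.1 to each $\chi_m$, with $r=m(j+5)$ and the same $\nu$. The terms of (11) with $m\in I_{ij}$ add up to at most

$$c_k^{-1}e^{1-j}(j+5)^{(k-1)/2}\int_K\sum_{m\ge1}e^{\chi_m}\,d\nu\ \le\ c_k^{-1}e^{1-j}(j+5)^{(k-1)/2}.$$

Summing over $i\le j+1$ and $j\ge0$ proves (11). □

**Remark 3.1** The constant in Proposition 3.1 is uniform over families. So even a family designed for the finite range $\Lambda(x)\le\ell$ has, somewhere in that range, $V_*\ge c\ell$, $c\sqrt\ell$ or $c\log\ell$ for $k=1,2,3$ respectively.

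For $N=n$, it does not help to draw each summand independently from a $k$–parameter family of its own. Let each index in turn be the big one in the derivation of (10), and take the geometric mean of the $n$ bounds. This gives $V\ge c\min_ia_ie^{-\psi_L^{(i)}}$, and (11) applies to each family. □

**Remark 3.2** For hazard rate twisting, $g(u)=\gamma e^{-\gamma u}$ and $a\ge1/(2\gamma)$. Then (10) gives $V\ge c\gamma^{-n}e^{\gamma L}\ge cL^n$, as stated in the introduction.

The condition $\mathbb P(N\ge2)>0$ cannot be dropped. For $N=1$, take $h(u)=e^{-u}$, $T(u)=-e^{-u}$ and $\theta=e^L$. Then $Z\le e^{1-L}$, so one parameter gives bounded relative error. □

## 4 Cross–entropy minimization — twisting along a space–filling curve

We now prove that (a) implies (c). For $k=4$, condition (1) holds for every $R$, so we may assume $k\le4$. By monotonicity, (1) is equivalent to

$$\sum_{j\ge0}\frac{e^{j(3-k)/2}}{R(e^j)}<\infty. \tag{12}$$

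We may also assume that $R$ is regular. Indeed, $\widetilde R(u)=\inf_{s\ge1}R(s)\max(1,u/s)^2$ is regular and at most $R(u)$. It satisfies (12), because $1/\widetilde R(e^j)\le\sum_{i\le j}e^{2-2(j-i)}/R(e^i)$ and $(3-k)/2<2$.

The statistic $T(u)$ will have length close to $u$, as in hazard rate twisting. Its direction $v(u)$ will record the location of $u$, and the CE parameter will point towards $v(L)$. The direction has to move slowly enough to control the likelihood ratio, and fast enough to keep the peak at $L$ narrow.

**Lemma 4.1** *Let $k\le4$, assume (12), and let $\delta>0$. There is a continuous map $v$ from $[1,\infty)$ to the unit sphere of $\mathbb R^k$ such that*

$$u\,|v(u)-v(L)|^2\le\delta\,d_L(u),\qquad u,L\ge1, \tag{13}$$

$$\sup_{\theta\in\mathbb R^k}\int_1^\infty e^{-u|\theta-v(u)|^2/4}\,\frac{du}{R(u)}<\infty. \tag{14}$$

*Proof.* The Peano–Hilbert curve $\mathcal P:[0,1]\to[0,1]^2$ is Hölder continuous with exponent $1/2$ and carries Lebesgue measure to Lebesgue measure; see [14], Chapter 7. Let $\tau(t)$ be the distance from $t$ to the nearest even integer. Define $w:[0,\infty)\to[0,1]^{k-1}$ as the empty vector for $k=1$, and as

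$$\tau(t),\qquad\mathcal P(\tau(t)),\qquad\Big(\mathcal P(\tau(t)),\frac1{1+t}\Big)$$

for $k=2,3,4$ respectively. For $0<\sigma\le1/2$ put

$$v(e^t)=\Big(\sigma w(t),\ \sqrt{1-\sigma^2|w(t)|^2}\Big).$$

Then $|v(e^t)-v(e^{t'})|^2\le C\sigma^2\min(1,|t-t'|)$ with an absolute constant $C$. Since $d_L(u)/u=1-e^{-|\log u-\log L|}$, a small $\sigma$ gives (13).

Let $\sigma p$ be the vector of the first $k-1$ coordinates of $\theta$. The part of the integral in (14) over $[e^j,e^{j+1}]$ is at most

$$\frac{e^{j+1}}{R(e^j)}\int_j^{j+1}\exp\big\{-\tfrac14\sigma^2e^j|p-w(t)|^2\big\}\,dt. \tag{15}$$

For $k\le3$, the map $w$ carries Lebesgue measure on $[j,j+1]$ to Lebesgue measure on $[0,1]^{k-1}$. A Gaussian integral bounds (15) by $Ce^{j(3-k)/2}/R(e^j)$, which is summable by (12).

For $k=4$, the last coordinate of $w(t)$ lies in $E_j=[\frac1{j+2},\frac1{j+1}]$. The Gaussian integral in the first two coordinates bounds (15) by

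$$C\exp\big\{-c\,e^j\operatorname{dist}(p_3,E_j)^2\big\}. \tag{16}$$

If $j\ge1$ and this distance is less than $|E_{j+1}|$, then $p_3\in E_{j-1}\cup E_j\cup E_{j+1}$. That happens for at most four values of $j$. For all other $j\ge1$, (16) is at most $C\exp\{-ce^j(j+3)^{-4}\}$. The sum over $j$ is thus bounded uniformly in $\theta$. □

Take $v$ from Lemma 4.1 with $\delta=\eta/4$. Given $b>0$, put $\rho(u)=u-\log R(u)-b$, and choose $u_0\ge1$ so that $\rho(u)\ge u/2$ for $u\ge u_0$. The family has $h(u)=e^{-u}$ and

$$T(u)=\begin{cases}T_0(u),&0<u\le\epsilon,\\[2pt]0,&\epsilon<u\le u_0,\\[2pt]\rho(u)\,v(u),&u>u_0,\end{cases} \tag{17}$$

where $\epsilon<1/2$. Starting the twist only above a threshold, in order to cope with a random $N$, is an idea from [12]. Here the threshold does not depend on $x$.

The piece $T_0$ serves only to fix the natural parameter set. It is any Borel function such that $T_0(U)$, given $U\le\epsilon$, has the law of a vector $\xi$ with density proportional to $e^{-|t|}(1+|t|)^{-(k+3)/2}$ on $\mathbb R^k$. The average of $e^{r(\omega_1-1)}$ over unit vectors $\omega$ is of order $r^{-(k-1)/2}$ as $r\to\infty$. Hence $\mathbb Ee^{\theta\cdot\xi}$ is bounded on $\mathbb B$ and infinite outside it, and $\mathbb E[(\omega\cdot\xi)^+e^{\omega\cdot\xi}]=\infty$ for $|\omega|=1$.

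We shall repeatedly use the identity

$$2(1-\theta\cdot\omega)=1-|\theta|^2+|\theta-\omega|^2,\qquad|\omega|=1. \tag{18}$$

For $|\theta|\le1$ and $u>u_0$, it gives

$$\theta\cdot T(u)-u\le-b-\log R(u)-\tfrac14u\,|\theta-v(u)|^2.$$

By (14), $M(\theta)=e^{\kappa(\theta)}=\mathbb Ee^{\theta\cdot T(U)}$ is at most $1+C\epsilon+Ce^{-b}$ on $\mathbb B$, with $C$ independent of $\epsilon$ and $b$. We fix $\epsilon$ small and $b$ large, so that

$$\mathbb P(\tfrac12<U\le1)\le M(\theta)\le\zeta_0^{1/2},\qquad|\theta|\le1. \tag{19}$$

The natural parameter set is now $\Theta=\mathbb B$. On it, $\kappa$ is lower semicontinuous and strictly convex, and its radial derivative tends to infinity at the boundary. So (8) has a unique maximizer. It is interior, and it is the unique solution of the moment equation.

Define

$$\varphi_L(u)=1+d_L(u)+|T(u)|\,I(u\le\epsilon).$$

**Proposition 4.1** *For each $D<\infty$ there are $C$ and $x_0$ with the following property. If $x\ge x_0$, and $Q$ is concentrated on $A(x)$ and satisfies*

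$$\mathbb E_Q\sum_{i=1}^N\varphi_L(U_i)\le D, \tag{20}$$

*then $V(x,\theta_Q)\le CR(L)$ in the family (17).*

*Proof.* We first locate the vector $J$ in (8). For $L\ge1$ we have $u\le L\varphi_L(u)$. For $u>u_0$, regularity of $R$ and (13) give

$$|T(u)-u\,v(L)|\le b+\log R(u)+\sqrt{\delta u\,d_L(u)}\le C\sqrt{u\,\varphi_L(u)}\le C\sqrt L\,\varphi_L(u).$$

The final bound also holds for $u\le u_0$, by the definition of $\varphi_L$. With $\mu=\mathbb E_Q\sum_1^NU_i$, we obtain

$$|J-\mu\,v(L)|\le C\sqrt L.$$

By (20), $\bar n\le D$. By (5), $\sum_1^NU_i\ge L-2C_0N$ on $A(x)$, so $\mu\ge L-2C_0D$. For large $x$ it follows that $|J|\ge L/2$, and that $\omega=J/|J|$ satisfies $|\omega-v(L)|\le C/\sqrt L$.

Next we locate $\theta=\theta_Q$. Compare the values of (8) at $\theta$ and at $\omega$. Since $\kappa$ is bounded by (19), we get $|J|(1-\theta\cdot\omega)\le C$. By (18) and the bound on $|\omega-v(L)|$,

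$$1-|\theta|^2+|\theta-v(L)|^2\le C/L. \tag{21}$$

Using (18) again, together with (13) and $u\le L+d_L(u)$, we find for large $x$ and all $u\ge1$ that

$$u\big(1-\theta\cdot v(u)\big)\le\frac{Cu}L+u\,|v(u)-v(L)|^2\le C+2\delta\,d_L(u).$$

Finally, the measure in (4) is $H_\theta(du)=M(\theta)e^{-u-\theta\cdot T(u)}du$. Its mass is $M(\theta)M(-\theta)\le\zeta_0$. For $u>u_0$ we have $0\le\rho(u)\le u$, so

$$\theta\cdot T(u)\ge\rho(u)-u\big(1-\theta\cdot v(u)\big)\ge u-\log R(u)-C-\tfrac12\eta\,d_L(u).$$

Thus Lemma 2.1 applies with $\lambda=2$, and $\mathbb E_\theta Z^2\le CR(L)e^{-2L}$. The result follows from (7). □

*Proof of Theorem 3.1, concluded.* It remains to check (20) for $Q=\mathbb P^{(x)}$. Let $H(du)=e^{\gamma\varphi_L(u)-u}du$. Since $d_L(u)\le u$ and $\mathbb Ee^{|\xi|/2}<\infty$, the mass of $H$ tends to one as $\gamma\downarrow0$, uniformly in $L$. Fix $\gamma\in(0,\eta/2]$ for which this mass is at most $\zeta_0$. Lemma 2.1, with $\lambda=1$ and the constant function $1$ in place of $R$, gives

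$$\mathbb E^{(x)}\exp\Big\{\gamma\sum_{i=1}^N\varphi_L(U_i)\Big\}=\frac{\Sigma_x(H)}{z(x)}\le C.$$

This implies (20) with a $D$ that does not depend on $x$. □

**Remark 4.1** Proposition 4.1 also covers two substitutes for $\mathbb P^{(x)}$. The first is the one used in [3] for $N=n$: one summand is conditioned to exceed $x$ and the others have law $F$. Here (20) holds because $\mathbb E\varphi_L(U)\le C$ and $\mathbb E[\varphi_L(U)\mid U>L]=2$.

The second is the empirical distribution of any number of draws from $\mathbb P^{(x)}$, even a single one, for which $\theta_Q$ is the maximum likelihood estimator. By Markov's inequality, (20) then holds with probability at least $1-C/D$. □

**Remark 4.2** Only (21) and $|\theta|\le1$ were needed to bound the second moment. For $k=1$ we have $v\equiv1$, so $\theta=1$ works for every $x$. Thus any rate $R$ attainable by a one–parameter family is already attained by a single IS distribution, which is the type of scheme considered in [1]. □

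**Corollary 4.1** *Consider a stable M/G/1 queue with unbounded service times whose integrated tail distribution $F$ satisfies (3). Suppose that the tail of the stationary waiting time is simulated from the Pollaczek–Khintchine formula. Then the CE parameter in a fixed four–parameter family gives bounded relative error. No choice of parameters in a fixed three–parameter family does so.*

*Proof.* The waiting time is distributed as $Y_1+\cdots+Y_N$ with $Y_i\sim F$ and $N$ geometric. So (2) holds, and $\Lambda$ is a continuous increasing bijection. Apply Theorem 3.1 with $R=1$. □

By comparison, twisting the Pareto scale gives no asymptotic variance reduction for this problem ([3], Corollary 4.2).

## 5 Statistics without oscillation — a square root bound

The statistic (17) is very irregular when $k=4$. One might hope to replace it by a longer list of familiar statistics, such as powers and logarithms. The next result rules this out.

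For a given family, let $q(\ell)$ be the least $q\le\infty$ with the following property: for each linear combination $f$ of $\log h,T_1,\dots,T_k$, the interval $[\ell,2\ell]$ splits into at most $q$ intervals, in the interior of each of which $f$ is convex or concave.

**Theorem 5.1** *There is a $c>0$, depending only on $k$, $F$ and the law of $N$, such that every $k$–parameter family satisfies*

$$\sup_{\ell\le\Lambda(x)\le2\ell}V_*(x)\ \ge\ \frac{c\sqrt\ell}{q(\ell)},\qquad\ell\ge9.$$

*In particular, if $q$ is bounded then $\limsup_{x\to\infty}V_*(x)/\sqrt{\Lambda(x)}>0$. Bounded relative error requires $q(\ell)$ to be at least of order $\sqrt\ell$.*

*Proof.* We may assume that $q=q(\ell)$ is finite. Let $\mathcal E$ consist of the linear combinations of $1,\log h,T_1,\dots,T_k$ that are integrable on $[\ell,2\ell]$, with norm $\|f\|=\ell^{-1}\int_\ell^{2\ell}|f|$. By Auerbach's lemma, $\mathcal E$ has a basis of at most $k+2$ functions $f_i$ of norm one, such that the coefficients of any $f$ are at most $\|f\|$ in absolute value.

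We look for an interval on which all the $f_i$ are nearly affine. Divide $[\ell,2\ell]$ into $2(k+2)q$ equal intervals. On at least half of them, every $f_i$ is convex or concave. On one of these, say $I$, the average of $\sum_i|f_i|$ is at most $2(k+2)$.

Each ninth of $I$ therefore contains an interior point where $\sum_i|f_i|\le18(k+2)$. On the middle third of $I$, the slopes of $f_i$ lie between those of two chords: one joins such points in the first and third ninths, the other in the seventh and last ninths. So these slopes are monotone and bounded by $C/|I|$.

The middle third contains at least $\sqrt\ell/6$ nonoverlapping intervals of length

$$\Delta=\frac{|I|}{\sqrt\ell}=\frac{\sqrt\ell}{2(k+2)q}.$$

On one of them, say $I'$, the slope of every $f_i$ varies by at most $C/(|I|\sqrt\ell)$. Hence each $f_i$ is within $C/\ell$ of an affine function on $I'$.

Let $L$ be the midpoint of $I'$ and $x=\Lambda^{-1}(L)$. We show that $V(x,\theta)\ge c\Delta$ for all $\theta$. Since $V\ge1$ and $\Delta\le\ell$, we may assume that $\Delta\ge2$ and $V(x,\theta)\le\ell$. Then $a(\theta)\le C\ell$ by (9) and (10). The inequality

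$$|\log g_\theta(u)|\le g_\theta(u)+2u+\frac{e^{-2u}}{g_\theta(u)}$$

now gives $\log g_\theta\in\mathcal E$ and $\|\log g_\theta\|\le C\ell$. Consequently $\log g_\theta$ is within $C$ of an affine function $\alpha$ almost everywhere on $I'$.

In particular, $\psi_L(\theta)\le\alpha(L+\frac12)+C$. On one side of $L+\frac12$, the interval $I'$ contains an interval of length $\Delta/4$ on which $\alpha\ge\alpha(L+\frac12)$. Thus

$$1\ge\int_{I'}g_\theta\ge c\,\Delta\,e^{\psi_L(\theta)},$$

and (10) yields $V(x,\theta)\ge c\Delta$. □

**Remark 5.1** Call a function of $u$ *elementary* if it is given, on each of finitely many intervals, by a finite real expression in arithmetic operations, $\exp$ and $\log$. If $h$ and $T$ are elementary, then $q$ is bounded. Indeed, the real exponential field is o–minimal [15], and in an o–minimal structure the members of a definable family of subsets of $\mathbb R$ have boundedly many components [8]. Apply this to the sets where $f''$ is positive, negative or zero, and to the finite set where $f$ is not locally $C^2$. For Pareto and Weibull distributions, elementary functions of $y$ are elementary functions of $u$. So in these cases no elementary exponential family, of any finite dimension, has bounded relative error. □

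**Remark 5.2** For elementary families, the exponent $1/2$ is sharp and two parameters suffice. Take $k=2$, $R(u)=\sqrt u\,(2+\log u)^2$ and $w(t)=1/(1+t)$ in the proof of Lemma 4.1. Since $|w'|\ge(j+2)^{-2}$ on $[j,j+1]$, the term (15) is again bounded by (16), with $p$ in place of $p_3$. Hence (13) and (14) hold.

Put $T_0=0$ in (17) and restrict $\theta$ to the unit disc. The maximizer of (8) may now lie on the boundary, but the proof of Proposition 4.1 and the verification of (20) are unchanged. This elementary family therefore has $V(x,\theta^*(x))=O\big(\Lambda(x)^{1/2}\log^2\Lambda(x)\big)$. For $N=n$ this improves on the order $\Lambda(x)^n$ of hazard rate twisting, and the CE problem remains concave, as it is for all exponential families [7]. □
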